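# Supermajority voting, learning, and the information trap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian voters who are unsure which of two production functions for a public good is true can converge, under simple majority rule, to a Pareto inefficient tax at which nothing more is learned. We ask whether this information trap survives when changing the tax requires a supermajority. With normal shocks it does not. Under any quota above one half, the truth is learned almost surely unless the uninformative tax is at some date adopted exactly. This exception has probability zero if the tax starts elsewhere and is voted on in small increments. In that case, for any such quota short of unanimity, the probability of an inefficient tax after date $t$ is asymptotically proportional to $t^{-(1+\theta)/2}$, where $\theta\in(0,1)$ is determined by the ladder height of the normal random walk. Inefficiency therefore ends, but its expected duration is infinite. Under incremental voting, long-run efficiency extends to any finite set of smooth, strictly concave production functions, for all but countably many initial taxes. It can fail when the shocks have an exponential left tail.

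**Keywords:** Public goods, learning, supermajority, gridlock.

**JEL-Classification:** D72, D83, H41.

> *Thus a public can only attain enlightenment slowly.*
>
> Immanuel Kant (1784)

## 1 Introduction

There are two traditional views of supermajority rules in public finance. According to the first, they protect minorities from taxes that benefit others (Wicksell, 1896; Buchanan and Tullock, 1962). According to the second, they produce gridlock and keep policy from responding to new circumstances (Krehbiel, 1998). The second view suggests that a society which is still learning how its economy works should be especially wary of them.

Berentsen, Bruegger and Loertscher (2008), henceforth BBL, study such a society. Two production functions for a public good are considered possible, and in every period the median household sets the tax that it currently believes to be best. BBL show that the tax converges either to the median's full-information optimum or to the point where the two functions cross. At that point nothing can be inferred, and the tax may be Pareto inefficient. They call this an information trap.

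We ask what happens to the trap if a change in the tax needs the support of a fraction $q>1/2$ of households. With normal shocks and smooth concave production functions, the answer has three parts.

First, the trap disappears, however close $q$ is to one half. Unless the crossing point is adopted exactly at some date, the truth is learned almost surely.

Second, the escape is slow. Suppose the tax starts away from the crossing point, is voted on in increments, and $q<1$. Then the expected number of inefficient periods up to date $n$ is asymptotically proportional to $n^{(1-\theta)/2}$, for a number $\theta\in(0,1)$ that we determine. This grows more slowly than $\sqrt n$ at every noise level, but it is never bounded. Under simple majority it grows linearly when noise is large and is bounded when noise is small.

Third, under incremental voting the long-run tax is efficient for any finite set of production functions, however they intersect, for all but countably many initial taxes.

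The paper is connected to three literatures. The first concerns incomplete learning (McLennan, 1984; Easley and Kiefer, 1988). Loertscher and McLennan (2012) give conditions under which beliefs converge to a trap with positive probability, even for a forward-looking decision maker. Slivkins, Xu and Zuo (2025) characterize the failure of greedy choice in finite structured bandits. Kaji, Kandori and Yamamoto (2026) show that smooth decision rules generically fail in linear regression. The closest remedy is that of Harrison, Keskin and Zeevi (2012), who obtain bounded regret by keeping a myopic seller away from the uninformative price. BBL consider random perturbations of the tax. A quota involves no experimentation and can be chosen without knowing the production functions. The tax it induces depends on the status quo as well as on the belief, so results for rules that map beliefs into actions do not apply.

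The second literature concerns collective learning. Strulovici (2010) studies voting over experimentation when individuals learn about their own payoffs. Callander (2011) shows that trial and error can get stuck at bad policies and that uncertainty about voters' preferences can help. Here beliefs are common and preferences are known, and the friction that helps is gridlock. To our knowledge, its effect on an information trap has not been studied.

Third, we borrow from the theory of random walks. Our equation for $\theta$ is a moment condition of the kind used by Kesten (1973) and Goldie (1991) for random recursions. Ladder heights are treated by Feller (1971), and their connection with the zeta function in the normal case by Chang and Peres (1997).

Section 2 sets up the model. Section 3 studies the dynamics with two production functions, and Section 4 allows for more. Section 5 concludes. Proofs are collected in the Appendix.

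## 2 The model

The economy is that of BBL, with slightly more smoothness. Households have total mass one. Income $y$ has mean one and a positive density on $[y^{inf},y^{sup}]$. A flat tax $\tau\in[0,1]$ finances a public good and gives household $y$ the utility $(1-\tau)y+H(\tau)$.

The production function $H$ is either $H_A$ or $H_B$. Each is three times continuously differentiable, with $H''<0$, $H'(0)>y^{sup}$ and $H'(1)<y^{inf}$. The Pareto efficient taxes under $H_j$ form the interval
$$P_j=[\tau_j^I,\tau_j^{II}]=\{\tau: y^{inf}\le H_j'(\tau)\le y^{sup}\}.$$
As in BBL, the functions cross at a tax $\tilde\tau$ with $\tau_A^{II}<\tilde\tau<\tau_B^I$, so the crossing point is inefficient under both. The true function is $H_A$. All probabilities and all statements about efficiency refer to it.

In period $t$ households observe $H_A(\tau_t)+\sigma Z_t$, where the $Z_t$ are independent standard normal variables. Their common belief in $H_A$ is $\alpha_t$, with $0<\alpha_1<1$. Put
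$$s=H_A-H_B,\qquad x_t=\ln\frac{\alpha_t}{1-\alpha_t},\qquad u_t=\frac{s(\tau_t)}{\sigma}.$$
Bayes' rule gives
$$x_{t+1}=x_t+u_tZ_t+u_t^2/2.\tag{1}$$

Households vote myopically, using $H_\alpha=\alpha H_A+(1-\alpha)H_B$. The bliss point $\tau^y(\alpha)$ of household $y$ solves $H_\alpha'(\tau)=y$. Given a quota $q\in[1/2,1]$, the *poor pivot* $y_p$ and the *rich pivot* $y_r$ are the $(1-q)$- and $q$-quantiles of income. We write $\tau^p$ and $\tau^r$ for their bliss points. The *gridlock interval* is
$$G(\alpha)=[\tau^r(\alpha),\tau^p(\alpha)].$$

A *$q$-procedure* is any rule for choosing taxes, possibly history dependent, with two properties:

- $\tau_t\in G(\alpha_t)$ for all $t\geq 1$.
- $\tau_t\ne\tau_{t-1}$ only if at least a fraction $q$ weakly prefers $\tau_t$ to $\tau_{t-1}$ under the belief $\alpha_t$.

One example has the median propose a tax that a fraction $q$ must approve, in the manner of Romer and Rosenthal (1978). Our leading example is the *incremental procedure*, in the spirit of Bowen (1943). The tax is moved in small steps for as long as a fraction $q$ supports a further step, so $\tau_t$ is the point of $G(\alpha_t)$ nearest to $\tau_{t-1}$. For $q=1/2$, every procedure gives the model of BBL.

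## 3 Dynamics and long-run equilibria

For $i\in\{p,r\}$, define $g_i(x)=s(\tau^i(\alpha))/\sigma$, where $x$ is the log-odds of $\alpha$.

**Proposition 1** *(i) Some increase in $\tau$ is supported by a fraction $q$ if and only if $\tau<\tau^r(\alpha)$, and some cut if and only if $\tau>\tau^p(\alpha)$.*

*(ii) All bliss points lie in $[\tau_A^I,\tau_B^{II}]$, where $s'<0$. Each $g_i$ is bounded and twice continuously differentiable, has a positive derivative, and has a unique zero $x_i$. If $\tilde\alpha_i$ is the belief with log-odds $x_i$, then*
$$c_i\equiv g_i'(x_i)=\frac{\tilde\alpha_i(1-\tilde\alpha_i)\,s'(\tilde\tau)^2}{\sigma\,|H''_{\tilde\alpha_i}(\tilde\tau)|}.\tag{2}$$
*If $q>1/2$, then $g_p<g_r$ and $x_r<x_p$.*

Thus $g_p(x_t)\le u_t\le g_r(x_t)$ in every period. The crossing point lies in the gridlock interval whenever $x_t\in[x_r,x_p]$.

### 3.1 An informal discussion

A supermajority turns BBL's single trap belief into a whole interval of beliefs at which $\tilde\tau$ would be kept forever. One might expect this to make the trap more dangerous. But the economy must first get to $\tilde\tau$. At any other fixed tax, evidence accumulates until the truth is known or the tax is changed. An approach to $\tilde\tau$ therefore takes infinitely many reforms.

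Under simple majority these reforms can alternate in direction. Under a supermajority, a reversal requires the belief to cross the gap between the two pivots. Since beliefs converge, this happens only finitely often, and the tax must eventually approach $\tilde\tau$ from one side. Each step of such an approach risks overshooting. After an overshoot, further steps in the same direction lead away from $\tilde\tau$.

### 3.2 The information trap

**Proposition 2** *Let $q>1/2$. Under any $q$-procedure, almost surely either $\tau_t=\tilde\tau$ for some $t$, or $\alpha_t\to1$.*

The first alternative cannot be dropped, since a procedure could select $\tilde\tau$ whenever this is allowed. The incremental procedure reaches it with probability zero.

**Corollary 1** *Let $q>1/2$ and $\tau_1\ne\tilde\tau$. Under the incremental procedure, almost surely $\alpha_t\to1$ and $\tau_t$ converges to a point of $G(1)\subseteq P_A$.*

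As $q$ falls to $1/2$, the interval $G(1)$ shrinks to the median's full-information optimum. A small supermajority therefore removes the trap at a small long-run cost to the median.

### 3.3 The duration of inefficiency

Let $T$ be the last period in which the tax is Pareto inefficient, with $T=0$ if there is none. Let $R_n$ be the expected number of inefficient periods among the first $n$.

Consider a random walk with standard normal steps that starts at zero. Let $D$ be the absolute value of its first negative position, that is, its ladder height. For $c>0$, define $\theta(c)$ by
$$E\big[(1-cD)^{-\theta(c)};\ cD<1\big]=1.\tag{3}$$
The left side is continuous and strictly increasing in the exponent. It is below one at exponent $0$. It tends to infinity as the exponent tends to $1$, because $D$ has a bounded, positive, continuous density. Hence (3) has a unique solution in $(0,1)$. Our main result is the following.

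**Proposition 3** *Let $1/2<q<1$ and $\tau_1\neq\tilde\tau$, and put $\theta=\min\{\theta(c_p),\theta(c_r)\}$. Under the incremental procedure there is a constant $C_0\in(0,\infty)$ such that*
$$\Pr(T>t)\sim C_0\,t^{-(1+\theta)/2}\qquad\text{and}\qquad R_n\sim\frac{2C_0}{1-\theta}\,n^{(1-\theta)/2}.$$
*In particular, $T$ is finite almost surely and $E[T]=\infty$.*

The exponent has two sources. Near $\tilde\tau$, each reform in the same direction multiplies the distance to $\tilde\tau$ by about $1-c_iD$. The chance of coming within $\epsilon$ before overshooting is then of order $\epsilon^\theta$. Once the tax is within $t^{-1/2}$ of $\tilde\tau$, it stays unchanged for $t$ periods with probability of order $t^{-1/2}$. Multiplying the two probabilities gives $t^{-(1+\theta)/2}$.

**Corollary 2** *In Proposition 3, the growth exponent $(1-\theta)/2$ tends to $1/2$ as $\sigma\to\infty$. As $\sigma\to0$,*
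$$\frac{1-\theta}{2}\sim\frac{\zeta(3/2)}{2\sqrt{2\pi}\,\min\{c_p,c_r\}},$$
*where $\zeta$ is the Riemann zeta function. By (2), the right side is proportional to $\sigma$.*

We can now compare the two kinds of voting rule. The statements about simple majority below use a standard local stability argument (compare Smith and Sørensen, 2000, and Loertscher and McLennan, 2012) and serve only as a benchmark.

**Corollary 3** *Consider the incremental procedure with $\tau_1\ne\tilde\tau$. For every $q\in(1/2,1)$ and every $\sigma$, $R_n\to\infty$ and $R_n=o(\sqrt n)$. For $q=1/2$, $R_n$ grows linearly if $\sigma$ is large enough and is bounded if $\sigma$ is small enough.*

Measured by $R_n$ over long horizons, a supermajority is better when the data are poor and worse when they are good.

### 3.4 The role of bad news

BBL observe that their beliefs, unlike those in McLennan (1984), can jump over the trap. For them this is an obstacle to the analysis. Here it is the source of learning.

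Below $\tilde\tau$, a poor outcome favors $H_B$ and pushes the tax up. Above $\tilde\tau$, it favors $H_A$ and pushes the tax down. Overshooting is therefore caused by bad news on both sides, and what matters is how informative bad news can be.

To make this precise, let $Z_t$ have a positive, continuously differentiable, strictly log-concave density $f$, known to the households. Put $\beta=\sup f'/f$. Then $\beta=\infty$ for the normal density and $\beta=1$ for the logistic.

**Proposition 4** *Let $q>1/2$ and consider the incremental procedure with shock density $f$.*

*(i) If $\beta\min\{c_p,c_r\}>1$, the conclusion of Corollary 1 holds whenever $\tau_1\ne\tilde\tau$.*

*(ii) If $\beta\min\{c_p,c_r\}<1$, there is a nonempty open set of initial conditions $(\alpha_1,\tau_1)$ with $\tau_1\ne\tilde\tau$ from which $\tau_t\to\tilde\tau$ with positive probability.*

## 4 Many production functions

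We return to normal shocks and allow $K$ production functions $H_1,\dots,H_K$, of which $H_1$ is true. Each satisfies the smoothness, concavity and boundary conditions of Section 2. We assume nothing about where they cross. The belief $\pi_t$ starts with full support. Bliss points and the gridlock interval are defined using $\sum_k\pi_t(k)H_k$.

Let $X$ be the set of taxes at which some $H_k$ has the same value as $H_1$ but a different slope. Each such tax is an isolated zero of $H_k-H_1$, so $X$ is countable.

**Proposition 5** *Let $q>1/2$ and $\tau_1\notin X$. Under the incremental procedure, $\tau_t$ converges almost surely to a tax $\tau_\infty$ with $y_p\le H_1'(\tau_\infty)\le y_r$. In particular, $\tau_\infty$ is Pareto efficient. If no other $H_k$ is tangent to $H_1$, then $\pi_t(1)\to1$ almost surely.*

The new difficulty is that hypotheses which are being rejected still move the pivots. They may do so by much more than the tax's remaining distance to a crossing point, and in offsetting directions. The proof shows that they cannot prevent an overshoot.

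## 5 Conclusions

With normal shocks and incremental voting, BBL's trap is special to the quota of exactly one half. Any larger quota leads to an efficient tax from almost every status quo, although nobody experiments. The price is delay: with two production functions and a quota short of unanimity, the expected delay is infinite.

Our voters are myopic, and the exact rate is proved only for the incremental procedure. We have not determined how $C_0$ behaves as $q$ falls to one half. That would be the next step toward finding the best quota for a given horizon.

## Appendix

The letter $C$ denotes finite positive constants, which may change from line to line. We use four standard results.

- **(F1)** *Conditional Borel–Cantelli lemma* (Durrett, 2005). If each event $E_t$ is determined by date $t+1$, then almost surely infinitely many occur if and only if their conditional probabilities at date $t$ have an infinite sum.
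- **(F2)** *Sparre Andersen's theorem* (Feller, 1971, ch. XII). A standard normal random walk stays nonnegative for $n$ steps with probability $\binom{2n}{n}4^{-n}\le n^{-1/2}$.
- **(F3)** Let $m$ be a measure on $[1,\infty)$ such that $\hat m(w)=\int y^{-w}m(dy)$ converges for $\operatorname{Re}w>1$. If $\hat m(w)-a/(w-1)$ extends continuously to $\operatorname{Re}w\ge1$, then $m([1,y])/y\to a$ (*Wiener–Ikehara*; Korevaar, 2004, ch. III). If $\hat m$ extends analytically to a neighborhood of $1$, the integral converges for some real $w<1$ (*Landau*; Widder, 1941, ch. II).
- **(F4)** *Karamata's theorem* (Feller, 1971, ch. XIII). If $T\ge0$, $0<\gamma<1$ and $1-Ee^{-\lambda T}\sim a\lambda^\gamma$ as $\lambda\downarrow0$, then $\Pr(T>t)\sim at^{-\gamma}/\Gamma(1-\gamma)$.

**Proof of Proposition 1** Household $y$ weakly prefers $\tau'>\tau$ to $\tau$ if and only if $y$ is at most the slope of the chord of $H_\alpha$ over $[\tau,\tau']$. This slope lies strictly between $H_\alpha'(\tau')$ and $H_\alpha'(\tau)$. So support by a fraction $q$ requires $y_r<H_\alpha'(\tau)$, that is, $\tau<\tau^r(\alpha)$. Conversely, in that case all $y\le y_r$ strictly prefer $\tau^r(\alpha)$. Cuts are symmetric.

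Each $\tau^y(\alpha)$ lies between $\tau^y(1)\in P_A$ and $\tau^y(0)\in P_B$. On $[\tau_A^I,\tilde\tau]$ we have $H_A'\le y^{sup}<H_B'$. On $[\tilde\tau,\tau_B^{II}]$ we have $H_A'<y^{inf}\le H_B'$. Hence $s'<0$. The implicit function theorem gives $\partial\tau^y/\partial\alpha=s'/|H_\alpha''|$. The remaining claims follow from this and from $\tau^y(1)<\tilde\tau<\tau^y(0)$. ■

**Lemma 1** *Under any procedure, $e^{-x_t}$ is a martingale, $e^{-x_t/2}$ is a supermartingale, and for every $\epsilon>0$,*
$$\sum_tE\big[e^{-x_t/2};\,|u_t|>\epsilon\big]\le C_\epsilon e^{-x_1/2}.\tag{4}$$
*Almost surely $x_t\to x_\infty\in(-\infty,\infty]$, and $u_t\to0$ if $x_\infty<\infty$.*

*Proof.* By (1), $E_te^{-x_{t+1}}=e^{-x_t}$ and $E_te^{-x_{t+1}/2}=e^{-x_t/2}e^{-u_t^2/8}$. Telescoping the second identity gives (4). The rest follows from martingale convergence and (4). □

**Proof of Proposition 2** Consider the event that $x_\infty<\infty$ and $u_t\ne0$ for all $t$. We must show that it is null. On this event $u_t\to0$, so the tax changes infinitely often.

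By Proposition 1, an increase at date $t$ implies $u_t\le g_r(x_t)<u_{t-1}$, and a cut implies $u_{t-1}<g_p(x_t)\le u_t$. So infinitely many increases force $x_\infty=x_r$, and infinitely many cuts force $x_\infty=x_p$. Since $x_r\neq x_p$, the event splits into $E_r$, where all late changes are increases, and $E_p$, where all are cuts.

On $E_r$, $u_t$ eventually decreases to zero, so $g_r(x_t)\ge u_t>0$ for large $t$. On $E_p$, similarly, $g_p(x_t)\le u_t<0$. Hence on $E_i$,
$$\frac{x_t-x_i}{u_t}>0\quad\text{and}\quad\frac{x_{t+1}-x_i}{u_t}>0\quad\text{for all large }t.\tag{5}$$

Put $\xi_t=(x_t-x_i)/u_t+u_t/2$, so that $(x_{t+1}-x_i)/u_t=\xi_t+Z_t$. On $E_i$, for large $t$, we have $\xi_t\ge-1$. Moreover, a change at date $t+1$ implies $|g_i(x_{t+1})|<|u_t|$ and hence $\xi_t+Z_t\le\bar\xi\equiv2/c_i$. So $\xi_t+Z_t\le\bar\xi$ infinitely often.

The ratio
$$\frac{\Pr(\bar\xi<\xi+Z\le\bar\xi+1)}{\Pr(\xi+Z\le\bar\xi)}$$
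is positive, continuous in $\xi$, and tends to infinity with $\xi$. It is therefore bounded away from zero on $\xi\ge-1$. By (F1), $\bar\xi<\xi_t+Z_t\le\bar\xi+1$ infinitely often, almost surely on $E_i$. At late dates of this kind the tax does not change, so $\xi_{t+1}\le\bar\xi+2$. A second application of (F1) gives $\xi_t+Z_t<0$ infinitely often, contradicting (5). ■

**Proof of Corollary 1** If $u_t\ne0$, then $u_{t+1}=0$ requires $x_{t+1}\in\{x_p,x_r\}$, which has probability zero. So $\alpha_t\to1$. The intervals $G(\alpha_t)$ converge to the nondegenerate interval $G(1)$, so from some date on they contain a common point. Projection onto them moves the tax toward that point without passing it. The tax is therefore eventually monotone, and its limit lies in $G(1)$. ■

**Proof of Proposition 3** The tax is inefficient exactly when $u_t<u^*\equiv s(\tau_A^{II})/\sigma$. Since $q<1$, we have $0<u^*<g_p(\infty)$. Inefficiency thus implies $x_t<x^*\equiv g_p^{-1}(u^*)$. Fix a positive $\epsilon_0<\min\{1,u^*,|u_1|\}$ such that $[-\epsilon_0,\epsilon_0]$ lies in the range of both $g_i$.

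A *spell* is a maximal run of periods with the same tax. Its *size* is $v=|u|$, and it is *small* if $v\le\epsilon_0$. The first spell is not small. Let $S$ be the total length of all small spells. These spells are inefficient, so $S\le T$.

If $t\le T$, then $x_{t'}<x^*$ for some $t'\ge t$. By the maximal inequality for $e^{-x_t/2}$, this has conditional probability at most $e^{(x^*-x_t)/2}$ at date $t$. Hence (4) gives
$$E[T-S]\le\sum_tE\big[e^{(x^*-x_t)/2};\,|u_t|>\epsilon_0\big]<\infty.\tag{6}$$
It remains to study $S$.

A small spell starts at a date $t$ with $u=g_i(x_t)$ for exactly one pivot $i$, its *owner*. Put $\delta_r=1$ and $\delta_p=-1$. The spell is *inward* if $\delta_iu>0$ and *outward* otherwise. Owner and direction define four *types*. Type and size determine the state at the start of the spell.

The spell lasts until the belief leaves $[g_r^{-1}(u),g_p^{-1}(u)]$. The length $L(u)$ of this interval is continuous and positive, with $L(0)=L\equiv x_p-x_r$. During the spell,
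$$W_n=\delta_i(x_{t+n}-x_t)/v$$
is a random walk with normal steps of variance one and mean $\mu=\delta_iv/2$. The length $N$ of the spell is the exit time of $W$ from $[0,\ell]$, where $\ell=L(u)/v$.

Call the exit *near* if $W_N<0$ and *far* if $W_N>\ell$. Let $Y$ be the distance from $W_N$ to $[0,\ell]$. The next spell has the same owner exactly when the exit is near. Primes refer to the start of the next spell.

**Lemma 2** *The following hold uniformly over small spells.*

*(i) On each of the two exit events, $Y$ has a density at most $Ce^{-y^2/4}$. The same bound holds for the density of $D$.*

*(ii) $\Pr(\text{far})\le Cv$ and $EN\le C/v$.*

*(iii) There is a coupling under which the exit is near and $Y=D$ with probability at least $1-C\sqrt v$.*

*(iv) For $0<\lambda\le1$, $\psi\equiv E[1-e^{-\lambda N}]\le C\min\{\sqrt\lambda,\lambda/v\}$. If $\lambda\to0$ and $v/\sqrt\lambda\to\xi\in(0,\infty)$, then for owner $i$,*
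$$\frac{\psi}{\sqrt\lambda}\to F_i(\xi)\equiv\frac{2E[D]}{\xi}\int_0^Le^{\delta_i(L-w)/2}\,\frac{\sinh kw}{\sinh kL}\,dw,\qquad k=\sqrt{\frac14+\frac2{\xi^2}}.$$

*Proof.* (i) For the unstopped walk, let $U(B)=\sum_{n\ge0}\Pr(W_1,\dots,W_n\ge0,\ W_n\in B)$. By time reversal, $U(B)$ is the expected number of times the walk is at its running maximum and in $B$. Each such visit to a unit interval is the last one with probability at least $\Pr(Z>3/2)$. So $U$ gives mass at most $C$ to every unit interval.

With $\phi$ the standard normal density, the two densities of $Y$ are at most
$$\int_{[0,\ell]}\phi(y+w+\mu)\,U(dw)\quad\text{and}\quad\int_{[0,\ell]}\phi(y+\ell-w-\mu)\,U(dw).$$
Summing over unit intervals gives the bound. For $D$, take $\mu=0$ and $\ell=\infty$. The bound also justifies each use of optional stopping below.

(ii) The function $h(w)=\int_0^we^{-2\mu w'}dw'$ makes $h(W_n)$ a martingale. So
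$$h(\ell)\Pr(\text{far})\le E[\,|h(-Y)|;\text{near}]\le C.$$
Since $h(\ell)\ge\ell e^{-L(u)}$, the first bound follows. Wald's identity then gives $|\mu|EN\le\ell\Pr(\text{far})+EY\le C$.

(iii) Let $n=\lceil1/v\rceil$. The laws of the first $n$ steps with drift $\mu$ and with drift zero are within total variation distance $|\mu|\sqrt n\le C\sqrt v$. Couple them maximally. By (F2), the driftless walk becomes negative by step $n$ except with probability at most $\sqrt v$. Now use (ii).

(iv) By (ii), $\psi\le C\lambda/v$, which proves the bound when $v\ge\sqrt\lambda$. For $\omega_\pm=-\mu\pm\sqrt{\mu^2+2\lambda}$, the processes $e^{\omega_\pm W_n-\lambda n}$ are martingales. Stopping the one with $\omega_-<0$ gives $\psi\le E[e^{|\omega_-|Y}-1]$. This is at most $C\sqrt\lambda$ when $v\le\sqrt\lambda$.

In the stated limit, $\omega_\pm=O(\sqrt\lambda)$ and $\omega_\pm\ell\to(-\delta_i/2\pm k)L$. Put $b=E[e^{-\lambda N};\text{far}]=O(\sqrt\lambda)$. By (i), (iii) and $\psi\to0$, we have $E[Ye^{-\lambda N};\text{near}]\to ED$. For $\omega=\omega_\pm$, expand the identity
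$$1=E[e^{-\lambda N-\omega Y};\text{near}]+e^{\omega\ell}E[e^{-\lambda N+\omega Y};\text{far}]$$
to obtain
$$\psi=b(e^{\omega\ell}-1)-\omega ED+o(\sqrt\lambda).$$
Eliminating $b$ from these two equations and using $\omega_+\omega_-=-2\lambda$ yields
$$\psi=2\lambda\,E[D]\,\frac{\int_0^\ell(e^{\omega_+w}-e^{\omega_-w})\,dw}{e^{\omega_+\ell}-e^{\omega_-\ell}}+o(\sqrt\lambda).$$
Rescaling the variable of integration by $v$ gives the limit. □

For $0<\operatorname{Re}z<1$, define the analytic functions
$$\Lambda_i(z)=E[(1-c_iD)^{-z};c_iD<1],\quad \Xi_i(z)=E[(c_iD-1)^{-z};c_iD>1],\quad \Omega_i(z)=E(1+c_iD)^{-z}.$$
Let $Q(z)$ be the following matrix indexed by types. For owner $i$, its entries are $\Lambda_i$ from inward to inward, $\Xi_i$ from inward to outward, and $\Omega_i$ from outward to outward. All other entries are zero.

**Lemma 3** *For real $z\in(0,1)$, $E(v'/v)^{-z}\le C_z$ uniformly over small spells. For each $\bar z<1$ there is $\eta>0$ such that, for a small spell of type $\kappa$,*
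$$E\big[(v'/v)^{-z};\ \text{next spell is small and of type }\kappa'\big]=Q_{\kappa\kappa'}(z)+O(v^\eta),$$
*uniformly on compact subsets of $0<\operatorname{Re}z\le\bar z$.*

*Proof.* For $\rho\le1$, the event $v'\le\rho v$ confines $x'$ to two intervals of length at most $C\rho v$. On each exit event it therefore confines $Y$ to an interval of length at most $C\rho$. By Lemma 2(i) its probability is at most $C\rho$, which proves the first claim. The same moment bound holds for $|1\pm c_iD|$.

Let $B$ be the event that the exit is near, $Y=D\le v^{-1/4}$, and $|1-c_iD|\ge v^{1/8}$. By Lemma 2, $\Pr(B^c)=O(v^{1/8})$. On $B$ we have $u'=g_i(g_i^{-1}(u)-\delta_ivD)$. Taylor's theorem gives
$$u'/u=1\mp c_iD+O(v^{1/2}),$$
with the minus sign for an inward spell and the plus sign for an outward one.

Hence, on $B$ and for small $v$, the next spell is small, its direction is determined by the sign of $1\mp c_iD$, and
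$$(v'/v)^{-z}=|1\mp c_iD|^{-z}+O(v^{1/4}).$$
On $B^c$, apply Hölder's inequality with an exponent in $(1,1/\bar z)$ and the moment bounds just proved. □

Let $v_k$ be the size of the $k$th spell.

**Lemma 4** *Let $0<z<\theta$. From the start of a spell of size $v$ with belief $x$,*
$$E\sum_{k\text{ small}}v_k^{-z}\le C_z\,(v^{-z}+e^{-x/2}).$$

*Proof.* Fix $\epsilon\in(0,\epsilon_0]$. If $|u_t|>\epsilon$, the conditional density of $x_{t+1}$ is at most $Ce^{-x_t/2}$ on the compact set where $|g_p|\le\epsilon_0$ or $|g_r|\le\epsilon_0$. For every $z<1$, both $|g_p|^{-z}$ and $|g_r|^{-z}$ are integrable over this set. So (4) gives
$$E\sum_kv_{k+1}^{-z}\,\mathbf 1\{v_k>\epsilon,\ v_{k+1}\le\epsilon_0\}\le C_{\epsilon,z}\,e^{-x/2}\qquad(0<z<1).\tag{7}$$

For $z<\theta$ we have $\Lambda_i(z)<1$ and $\Omega_i(z)<1$. Choose $A\ge1$ with $A\Lambda_i(z)+\Xi_i(z)<A$ for both $i$. Let $V_k$ equal $Av_k^{-z}$ for a small inward spell, $v_k^{-z}$ for a small outward spell, and zero otherwise.

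By Lemma 3 there are $\epsilon\in(0,\epsilon_0]$ and $\rho<1$ such that the conditional mean of $V_{k+1}$ is at most $\rho V_k$ whenever $v_k\le\epsilon$. Together with (7), this gives
$$\sum_{k\le n}EV_k\le V_1+\rho\sum_{k<n}EV_k+Ce^{-x/2}.$$
The claim follows by induction on $n$. □

Let $\nu_\kappa(B)$ be the expected number of small spells of type $\kappa$ with size in $B$.

**Lemma 5** *We have $\nu_\kappa([v,2v])\le Cv^\theta$ for all $v>0$. There are constants $a_\kappa\ge0$, not all zero, such that as $\epsilon\to0$ the measures $B\mapsto\epsilon^{-\theta}\nu_\kappa(\epsilon B)$ converge vaguely on $(0,\infty)$ to $a_\kappa\xi^{\theta-1}d\xi$.*

*Proof.* By Lemma 4, $M_\kappa(z)=\int v^{-z}\nu_\kappa(dv)$ is analytic for $\operatorname{Re}z<\theta$. Classify small spells by their predecessors. Predecessors that are not small contribute a function analytic for $\operatorname{Re}z<1$, by (7). For small predecessors, use Lemma 3 with some $\bar z\in(\theta,1)$. The integrated error term is analytic for $0<\operatorname{Re}z<\min\{\bar z,\theta+\eta\}$, by Lemma 4.

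Thus the row vector $M$ satisfies $M=MQ+J$, where $J$ is analytic in this larger strip. Solving,
$$M_{i,in}=\frac{J_{i,in}}{1-\Lambda_i},\qquad M_{i,out}=\frac{J_{i,out}+\Xi_iM_{i,in}}{1-\Omega_i}.$$
On the line $\operatorname{Re}z=\theta$ we have $|\Omega_i|<1$. Since $D$ has a density, $1-\Lambda_i$ vanishes on this line only if $z=\theta=\theta(c_i)$. That zero is simple because $\Lambda_i'(\theta)>0$. So for suitable $a_\kappa$, the function $M_\kappa(z)-a_\kappa/(\theta-z)$ extends analytically across the line.

Let $m$ be the image of $v^{-1-\theta}\nu_\kappa(dv)$ under $v\mapsto1/v$. Then $\hat m(w)=M_\kappa(1+\theta-w)$, and (F3) gives $m([1,y])/y\to a_\kappa$. This implies $a_\kappa\geq0$, the stated bound, and the vague convergence.

Finally, take $i$ with $\theta(c_i)=\theta$, and suppose $a_{i,in}=0$. By Landau's theorem, $\int v^{-z}\nu_{i,in}(dv)<\infty$ for some $z\in(\theta,1)$. Here $\Lambda_i(z)>1$. When an inward spell is followed by an inward spell of the same owner, the size decreases. So Lemma 3 yields $\epsilon>0$ and $\rho>1$ such that
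$$I\equiv\int_{(0,\epsilon]}v^{-z}\nu_{i,in}(dv)\quad\text{satisfies}\quad I\ge\rho I.$$
Hence $I=0$. But for $i=r$ there is a positive probability that $g_p(x_2)>\epsilon_0$ and then $0<g_r(x_3)<\epsilon$. This starts an inward spell of size below $\epsilon$, so $I>0$. The case $i=p$ is symmetric. This contradiction shows that $a_{i,in}>0$. □

We now complete the proof of Proposition 3. Let $N_k$ be the length of spell $k$. Put $b_k=1-e^{-\lambda N_k}$ if that spell is small, and $b_k=0$ otherwise. Bonferroni's inequalities give
$$0\le\sum_kb_k-(1-e^{-\lambda S})\le\sum_{j<k}b_jb_k.\tag{8}$$

We have $E\sum_kb_k=\sum_\kappa\int\psi\,d\nu_\kappa$. Substitute $v=\sqrt\lambda\,\xi$. By Lemmas 2(iv) and 5, the range $\xi\in[2^j,2^{j+1}]$ contributes at most $C\lambda^{(1+\theta)/2}2^{j\theta}\min\{1,2^{-j}\}$. These bounds are summable over $j\in\mathbb Z$ because $0<\theta<1$. The convergence in Lemma 2(iv) is locally uniform in $\xi$. Writing $i(\kappa)$ for the owner of type $\kappa$, we obtain
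$$E\sum_kb_k\sim a\,\lambda^{(1+\theta)/2},\qquad a=\sum_\kappa a_\kappa\int_0^\infty F_{i(\kappa)}(\xi)\,\xi^{\theta-1}d\xi\in(0,\infty).$$

To bound the right side of (8), fix $\chi\in(\theta,1)$ and $0<z<\min\{\theta,1-\chi\}$. Condition on a small spell $j$ of size $v$. By Lemmas 2(iv) and 4,
$$E\Big[b_j\sum_{k>j}b_k\Big]\le C\sqrt\lambda\,E\big[b_j\,(v'^{-z}+e^{-x'/2})\big]\le C\sqrt\lambda\,(Eb_j)^{\chi}\,v^{-z}\le C\lambda^{(1+\chi)/2}v^{-z}.$$
The middle step is Hölder's inequality with exponents $1/\chi$ and $1/(1-\chi)$. It uses $b_j\le1$, the moment bound of Lemma 3, and $|x'|\le C+Y$. Summing over $j$ by Lemma 4 gives $O(\lambda^{(1+\chi)/2})=o(\lambda^{(1+\theta)/2})$.

Thus $1-Ee^{-\lambda S}\sim a\lambda^{(1+\theta)/2}$. By (6), replacing $S$ with $T$ changes the left side by $O(\lambda)$. Now (F4) gives the tail of $T$, with $C_0=a/\Gamma((1-\theta)/2)$.

The number of inefficient periods up to $n$ lies between $\min\{T,n\}-(T-S)$ and $\min\{T,n\}$. So $R_n=\sum_{t<n}\Pr(T>t)+O(1)$, which gives the second formula. ■

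**Proof of Corollary 2** From (3) and $(1-w)^{-\theta}\ge1+\theta w$,
$$\theta(c)\le\frac{\Pr(cD\ge1)}{E[cD;cD<1]}.$$
By Lemma 2(i), this tends to zero as $c\to0$.

The density of $D$ is $f_D(y)=\int\phi(y+w)U(dw)$, with $U$ taken at drift zero. It is positive and continuous on $[0,\infty)$. Equation (3) reads
$$c=\int_0^1(1-w)^{-\theta(c)}f_D(w/c)\,dw,$$
so $1-\theta(c)\sim f_D(0)/c$ as $c\to\infty$.

The walk has density $(2\pi n)^{-1/2}$ at zero after $n$ steps. Given that it is at zero then, almost surely exactly one cyclic shift of its steps keeps it nonnegative. So it has stayed nonnegative with probability $1/n$. Hence $f_D(0)=\sum_{n\ge1}n^{-1}(2\pi n)^{-1/2}=\zeta(3/2)/\sqrt{2\pi}$. ■

**Proof of Corollary 3** The first claim follows from Proposition 3. For $q=1/2$ the pivots coincide. Write $\tilde x$ and $c$ for their common $x_i$ and $c_i$, and put $d_t=x_t-\tilde x$. By (1), as $d_t\to0$,
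$$E_t|d_{t+1}/d_t|^z\to E|1+cZ|^z\qquad(z=\pm1/2).$$

For small $c$, $E|1+cZ|^{1/2}=1-c^2/8+o(c^2)<1$. Then $|d_t|^{1/2}$, stopped on leaving a small neighborhood of zero, is a supermartingale. From any point in the interior of that neighborhood, the process stays in it forever with positive probability. Since $x_2$ has full support, $R_n$ grows linearly.

For large $c$, $E|1+cZ|^{-1/2}<1$. Inequalities (6) and (7) also hold for $q=1/2$, when every spell lasts one period. The argument of Lemma 4 with $V_t=|d_t|^{-1/2}\mathbf 1\{|u_t|\le\epsilon_0\}$ gives $ES<\infty$. Hence $ET<\infty$. ■

**Proof of Proposition 4** Bayes' rule now reads $x_{t+1}=x_t-u_t\beta_t$, where $\beta_t\le\beta$ is the average of $f'/f$ between $Z_t$ and $Z_t+u_t$. Lemma 1 remains valid with $\int\sqrt{f(w)f(w+u)}\,dw$ in place of $e^{-u^2/8}$.

(i) By strict log-concavity, $x_{t+1}$ has no atoms when $u_t\ne0$. So almost surely $u_t\ne0$ for all $t$. The derivation of (5) is unchanged. On $E_i$, at late dates of change, $u_t=g_i(x_t)$, and so $(x_t-x_i)/u_t\to1/c_i<\beta$ along these dates.

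Since $f'/f$ tends to $\beta$ at $-\infty$, the conditional probability of $\beta_t>(x_t-x_i)/u_t$ at these dates is bounded away from zero. By (F1) this event occurs infinitely often, contradicting (5). Convergence of the tax follows as in Corollary 1.

(ii) Suppose $\beta c_r<1$; the other case is symmetric. Choose an interval $I=(x_r,x_r+\epsilon)$ on which $\beta g_r(x)<x-x_r$, and start with $x_1\in I$ and $u_1>0$. If $x_t\in I$ and $u_t>0$, then $x_{t+1}\ge x_t-\beta g_r(x_t)>x_r$, and hence $u_{t+1}>0$. So the belief can leave $I$ only at the upper end.

Stopped at that exit, $e^{-x_r}-e^{-x_t}$ is a nonnegative martingale. By the maximal inequality, the probability of an exit is less than one. If there is no exit, Lemma 1 gives $\tau_t\to\tilde\tau$. ■

**Proof of Proposition 5** Put $w_t(k)=\pi_t(k)/\pi_t(1)$ and $\Delta_k=(H_k-H_1)/\sigma$. Then
$$w_{t+1}(k)=w_t(k)\exp\big(\Delta_k(\tau_t)Z_t-\Delta_k(\tau_t)^2/2\big).\tag{9}$$
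As in Lemma 1, $w_t(k)$ converges to a finite limit $w_\infty(k)$. Say that $k$ *survives* if this limit is positive, in which case $\Delta_k(\tau_t)\to0$. As in Corollary 1, the tax is eventually monotone and converges to some $\tau_\infty\in G(\pi_\infty)$.

If every survivor has the same slope as $H_1$ at $\tau_\infty$, all claims hold. Call the remaining paths *bad*. On them $\tau_\infty\in X$. Since $X$ is countable, it suffices to fix $\tau^\circ\in X$ and show that the bad paths with limit $\tau^\circ$ form a null set.

We treat the approach by cuts, with
$$d_t=\tau_t-\tau^\circ,\qquad m_k=H_k'(\tau^\circ)-y_p,\qquad M_t=\sum_kw_t(k)m_k.$$
For the approach by increases, use $d_t=\tau^\circ-\tau_t$ and $m_k=y_r-H_k'(\tau^\circ)$. The argument is the same.

The sign of $M_t$ is that of $\tau^p(\pi_t)-\tau^\circ$. A cut to exactly $\tau^\circ$ at date $t+1$ therefore requires $M_t>0$ and $M_{t+1}=0$. Given the past, $M_{t+1}$ is a real analytic function of $Z_t$ with mean $M_t$, so this has probability zero. The same holds for increases. Hence almost surely $\tau_t\ne\tau^\circ$ for all $t$.

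On the paths under study there are thus infinitely many cuts. Eventually $d_t$ is positive and nonincreasing, and $M_t>0$. At dates of cuts, the poor pivot's first-order condition gives $M_t=O(d_t)$. In particular $\sum_kw_\infty(k)m_k=0$, and so
$$\gamma\equiv\frac1\sigma\sum_kw_\infty(k)\,m_k(m_k-m_1)=\frac1\sigma\sum_kw_\infty(k)\,m_k^2.$$
On a bad path the surviving $m_k$ are not all equal, so $\gamma>0$.

Group the hypotheses by the value $b=\Delta_k(\tau^\circ)$, and let $A_b(t)$ be the sum of $w_t(k)m_k$ over group $b$. Only members of group $0$ survive. Since $\Delta_k(\tau_t)=b+d_t(m_k-m_1)/\sigma+O(d_t^2)$, equation (9) gives, for bounded $Z_t$,
$$A_0(t+1)=A_0(t)+\gamma d_tZ_t+o(d_t),\qquad A_b(t+1)=A_b(t)\,e^{bZ_t-b^2/2}+o(d_t)\quad(b\ne0).\tag{10}$$

Let $\rho_t$ be the Euclidean norm of the vector $(d_t,(A_b(t))_b)$, and let $V_t$ be this vector divided by $\rho_t$. Fix countable bases of open sets for the unit sphere and for each $\mathbb R^{n+1}$. Apply (F1) along residue classes modulo $n+1$. It shows that, almost surely, for all basic sets $O$ and nonempty $O'$, if $V_t\in O$ at infinitely many dates of cuts, then $(Z_t,\dots,Z_{t+n})\in O'$ at infinitely many of those dates.

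Take a bad path with this property, and an accumulation point $(d,(a_b)_b)$ of $V_t$ along dates of cuts. For any $z\in\mathbb R$ and $n\ge0$, we can choose such dates with $V_t\to(d,(a_b)_b)$ and $(Z_t,\dots,Z_{t+n})\to(z,0,\dots,0)$. Iterate (10), using $d_{t+j}\le d_t\le\rho_t$. Since $M_{t+n+1}>0$, we obtain
$$0\le\lim\frac{M_{t+n+1}}{\rho_t}=a_0+\gamma dz+\sum_{b\ne0}a_b\,e^{bz-(n+1)b^2/2}.\tag{11}$$

Letting $n\to\infty$ gives $a_0+\gamma dz\ge0$ for all $z$, so $d=0$. Because $M_t=O(d_t)$ at dates of cuts, it follows that $\sum_ba_b=0$.

Now take $n=0$ in (11). The function $z\mapsto\sum_ba_be^{bz-b^2/2}$ is nonnegative, and its mean under the standard normal law is $\sum_ba_b=0$. So it vanishes identically. Distinct exponentials are linearly independent, so every $a_b$ is zero. This contradicts the fact that $(d,(a_b)_b)$ is a unit vector. ■

## References

Berentsen, A., E. Bruegger, and S. Loertscher (2008): "Learning, Public Good Provision, and the Information Trap," Working Paper 371, Institute for Empirical Research in Economics, University of Zurich.

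Bowen, H. R. (1943): "The Interpretation of Voting in the Allocation of Economic Resources," *Quarterly Journal of Economics*, 58, 27–48.

Buchanan, J. M., and G. Tullock (1962): *The Calculus of Consent*. University of Michigan Press.

Callander, S. (2011): "Searching for Good Policies," *American Political Science Review*, 105, 643–662.

Chang, J. T., and Y. Peres (1997): "Ladder Heights, Gaussian Random Walks and the Riemann Zeta Function," *Annals of Probability*, 25, 787–802.

Durrett, R. (2005): *Probability: Theory and Examples*, 3rd ed. Duxbury.

Easley, D., and N. M. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley.

Goldie, C. M. (1991): "Implicit Renewal Theory and Tails of Solutions of Random Equations," *Annals of Applied Probability*, 1, 126–166.

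Harrison, J. M., N. B. Keskin, and A. Zeevi (2012): "Bayesian Dynamic Pricing Policies: Learning and Earning Under a Binary Prior Distribution," *Management Science*, 58, 570–586.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

Kant, I. (1784): "Beantwortung der Frage: Was ist Aufklärung?," *Berlinische Monatsschrift*.

Kesten, H. (1973): "Random Difference Equations and Renewal Theory for Products of Random Matrices," *Acta Mathematica*, 131, 207–248.

Korevaar, J. (2004): *Tauberian Theory*. Springer.

Krehbiel, K. (1998): *Pivotal Politics*. University of Chicago Press.

Loertscher, S., and A. McLennan (2012): "Some People Never Learn, Rationally," working paper.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

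Romer, T., and H. Rosenthal (1978): "Political Resource Allocation, Controlled Agendas, and the Status Quo," *Public Choice*, 33, 27–43.

Slivkins, A., Y. Xu, and S. Zuo (2025): "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure," arXiv:2503.04010.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

Strulovici, B. (2010): "Learning While Voting: Determinants of Collective Experimentation," *Econometrica*, 78, 933–971.

Wicksell, K. (1896): *Finanztheoretische Untersuchungen*. Gustav Fischer.

Widder, D. V. (1941): *The Laplace Transform*. Princeton University Press.
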